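\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{A Holdout Proof for Learning from Untrusted Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with several datasets of uncertain quality can protect itself by weighting them before training. Konstantinov and Lampert justified this strategy with an excess risk bound in terms of discrepancies and empirical Rademacher complexities. Like the textbook proofs of such bounds, theirs rests on symmetrization with a ghost sample and on McDiarmid's inequality. In this work, we show that neither tool is needed. We let the Rademacher signs split the data into a training part and a holdout part, after which the only random quantities to control are sums of independent bounded numbers. The proof is short and self-contained. It also gives smaller constants, and the one in the confidence term is optimal.
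\end{abstract}

\section{Introduction}

Training sets are often assembled from the contributions of many providers, some of whom supply data that has little to do with the task at hand. Pooling everything exposes the learner to these providers, while discarding all doubtful data wastes samples. A compromise is to minimize a weighted average of the empirical losses. The main theorem of \citet{kl19} describes how the weights affect the resulting predictor, and their algorithm for choosing the weights is derived from it.

In this paper we ask \emph{how much probability theory this theorem requires}. The original proof bounds the largest gap between expected and empirical loss in three stages. McDiarmid's inequality replaces the gap by its mean, a ghost sample turns this mean into an expected Rademacher complexity, and McDiarmid's inequality then replaces the expected complexity by the empirical one. The stages are repeated for the opposite sign and combined by a union bound.

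We instead compare the gap with the empirical Rademacher complexity \emph{directly, on the observed data}. The gap exceeds twice the complexity by at most twice an average of \emph{holdout errors}. Each of these concerns one hypothesis, evaluated on points that played no part in selecting it. Hoeffding's lemma, whose short proof we include, and the inequalities of Jensen and Markov are then enough to finish.

\section{Related work}

Bounds in terms of Rademacher complexities were developed by \citet{k01}, \citet{bbl02} and \citet{bm02}, among others. Their proofs combine symmetrization with the bounded differences inequality \citep{m89}. This is still the standard route, see e.g.\ \citet[Theorem 9.5]{bss26}, and it is the one followed for weighted sources by \citet{zzy13}, \citet{kl19} and \citet{wgs19}.

Two \emph{shortcuts within this route} are known. One can apply McDiarmid's inequality a single time, to the difference between the gap and the complexity term \citep{k01,bbl02}. One can also treat the best hypothesis in the class separately, so that a one-sided uniform bound suffices \citep[Chapter 26]{sb14}. Together they give the simplest earlier proof that we know how to assemble, and we compare with it in Section~\ref{sec:idea}.

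The work nearest to ours in technique concerns \emph{splitting the sample}. The maximum discrepancy of \citet{bbl02} compares the losses on two halves of the data. \citet{tzb15} prove a symmetrization inequality for transductive learning by writing sample means as averages over random subsamples. In both papers, a concentration inequality for suprema is still used to obtain a statement that holds with high probability.

Our individual devices are classical. Averaging over a random partition of the indices is the usual first step in \emph{decoupling} \citep[Section 6.1]{v18}. Bounding the exponential moment of an average of dependent sums by Jensen's inequality is the method of \citet[Section 5]{h63} for $U$-statistics, and \citet{bkl99} use the same convexity to compare cross-validation with a single holdout set. The passage from the sources to the target is that of \citet{kl19}, in the spirit of \citet{bd10}. Our contribution is the comparison in Proposition~\ref{prop:split}, which replaces both symmetrization and the concentration of suprema. We are not aware of an earlier proof along these lines.

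\section{A holdout proof for learning from untrusted sources}

\subsection{Theory}

\textbf{Setup.} We work in the setting of \citet{kl19}. There are $N$ source distributions $\cD_1,\dots,\cD_N$ and a target distribution $\cD_T$, all on $\mathcal X\times\mathcal Y$. Source $i$ supplies points $(x_{i,j},y_{i,j})\sim\cD_i$ for $j=1,\dots,m_i$, and all points are independent. Fix a class $\cH$ of predictors $h:\mathcal X\to\mathcal Y$ and a loss $L:\mathcal Y\times\mathcal Y\to[0,M]$, where $M>0$. We write $\epsilon_i(h)$ and $\epsilon_T(h)$ for the expectation of $L(h(x),y)$ under $\cD_i$ and $\cD_T$. As usual, losses and suprema over $\cH$ are taken to be measurable. Appendix~\ref{app:meas} shows that this matters only for the suprema in the statement of the theorem.

\medskip\noindent
\textbf{Weighted risks.} For fixed weights $\alpha_i\ge0$ that sum to one, put
\[
\epsilon_\alpha(h)=\sum_{i=1}^N\alpha_i\epsilon_i(h),\qquad
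\hat\epsilon_\alpha(h)=\sum_{i=1}^N\frac{\alpha_i}{m_i}\sum_{j=1}^{m_i}L(h(x_{i,j}),y_{i,j}).
\]

\noindent
\textbf{Quality and complexity of a source.} Source $i$ enters the bound through its discrepancy from the target \citep{mm12} and through its empirical Rademacher complexity:
\[
d_\cH(\cD_i,\cD_T)=\sup_{h\in\cH}|\epsilon_i(h)-\epsilon_T(h)|,\qquad
\cR_i(\cH)=\E_\sigma\sup_{h\in\cH}\frac1{m_i}\sum_{j=1}^{m_i}\sigma_{i,j}L(h(x_{i,j}),y_{i,j}).
\]
Here $\E_\sigma$ is the average over all choices of signs $\sigma_{i,j}\in\{-1,+1\}$, with the data held fixed.

\begin{theorem}\label{thm:main}
Let $\hat h_\alpha$ minimize $\hat\epsilon_\alpha$ over $\cH$ and let $h_T^*$ minimize $\epsilon_T$ over $\cH$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\epsilon_T(\hat h_\alpha)\le\epsilon_T(h_T^*)
+2\sum_{i=1}^N\alpha_i\cR_i(\cH)
+2\sum_{i=1}^N\alpha_i d_\cH(\cD_i,\cD_T)
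+2\sqrt{\frac{\log(1/\delta)M^2}{2}}\sqrt{\sum_{i=1}^N\frac{\alpha_i^2}{m_i}}.
\end{equation}
\end{theorem}

\noindent Appendix~\ref{app:proof} contains the complete proof.

Theorem 1 of \citet{kl19} is the same statement with $4$ in front of the Rademacher term, $6$ in front of the last term, and $\log(4/\delta)$ in place of $\log(1/\delta)$. An average of suprema is at least the supremum of the averages, so $\cR_i(\cH)\ge0$. Hence \eqref{eq:main} implies their theorem in full, the case $\delta\ge1$ being vacuous. The halving of the Rademacher term comes from the known separate treatment of $h_T^*$. The factor $2$ in the last term cannot be lowered (Appendix~\ref{app:sharp}).

\subsection{From signs to holdout sets}\label{sec:idea}

\textbf{The idea.} A sign vector divides the points into a positive part and a negative part. The Rademacher sum of a hypothesis is its weighted loss on the positive part minus its weighted loss on the negative part. Consider a modified score, in which the losses on the positive part, and only those, are replaced by their expectations.

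This score has two useful properties. First, its average over the signs is exactly half of the gap $\epsilon_\alpha(h)-\hat\epsilon_\alpha(h)$. Second, it does not involve the data in the positive part, so that part is a holdout set for the hypothesis with the highest score. The score of this hypothesis is its Rademacher sum plus the error of an ordinary holdout estimate.

\medskip\noindent
\textbf{Discussion.} Even with both known shortcuts, the standard proof has to introduce a second sample, show that exchanging points between the samples preserves their law, check how the suprema respond to a change in one point, and invoke McDiarmid's inequality. That inequality is in turn proved by applying Hoeffding's lemma along a Doob martingale. In Appendix~\ref{app:proof}, the two properties of the score replace all of these steps, and Hoeffding's lemma is applied only to the loss of a fixed hypothesis at a single point. Table~\ref{tab:compare} summarizes the difference.

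\begin{table}[ht]
\centering
\caption{Ingredients of the three proofs.}\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
 & Original & With known shortcuts & This paper\\
\hline\hline
Ghost sample and exchange argument & yes & yes & no\\
Bounded differences of suprema & yes & yes & no\\
Uses of McDiarmid's inequality & 4 & 1 & 0\\
Union bound & yes & no & no\\
Hoeffding's lemma & via McDiarmid & via McDiarmid & directly\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We proved the excess risk bound for learning from weighted untrusted sources by reading each Rademacher sign vector as a split into training and holdout data. The argument stays on the observed sample and needs concentration only for sums of independent real variables. A natural next step is to see what it yields when Hoeffding's lemma is replaced by an estimate that takes the variance of the losses into account.

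\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Index the data points by $k=(i,j)$. The weighted loss $\ell_k(h)=\frac{\alpha_i}{m_i}L(h(x_{i,j}),y_{i,j})$ lies in $[0,c_k]$, where $c_k=\alpha_iM/m_i$. Let $\mu_k(h)$ be its expectation. For a set $I$ of indices, write
\[
\Delta_I(h)=\sum_{k\in I}\bigl(\mu_k(h)-\ell_k(h)\bigr),\qquad v_I=\sum_{k\in I}c_k^2 .
\]
We drop the subscript when $I$ contains all indices, so $\Delta=\epsilon_\alpha-\hat\epsilon_\alpha$ and $v=M^2\sum_i\alpha_i^2/m_i$. For a \emph{fixed} $h$ and any real $\lambda$, Hoeffding's lemma and independence give
\begin{equation}\label{eq:hoeffding}
\E\, e^{\lambda\Delta_I(h)}\le e^{\lambda^2v_I/8}.
\end{equation}
(For completeness: $\psi(\lambda)=\log\E e^{\lambda(\mu_k(h)-\ell_k(h))}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\ell_k(h)\in[0,c_k]$ under an exponentially tilted law, so it is at most $c_k^2/4$. Thus $\psi(\lambda)\le\lambda^2c_k^2/8$, and we sum over $k\in I$.)

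Given a sign vector $\sigma$, let $P=\{k:\sigma_k=+1\}$ and $Q=\{k:\sigma_k=-1\}$, and define
\[
G_\sigma(h)=\sum_{k\in P}\mu_k(h)-\sum_{k\in Q}\ell_k(h),\qquad
U_\sigma=\sum_{i=1}^N\sup_{h\in\cH}\sum_{j=1}^{m_i}\sigma_{i,j}\ell_{i,j}(h),\qquad
X_\sigma=\sup_{h\in\cH}G_\sigma(h)-U_\sigma .
\]
Put $\cR=\E_\sigma U_\sigma=\sum_i\alpha_i\cR_i(\cH)$. We write $\E_P$ for the expectation over the points indexed by $P$, with $\sigma$ and the points indexed by $Q$ held fixed.

\begin{proposition}\label{prop:split}
(a) For every dataset and every $h\in\cH$, we have $\Delta(h)\le2\cR+2\E_\sigma X_\sigma$.

\noindent (b) For every $\sigma$ and every $\lambda>0$, we have $\E_P\,e^{\lambda X_\sigma}\le e^{\lambda^2v_P/8}$.
\end{proposition}

\begin{proof}
(a) Each index lies in $P$ for half of the sign vectors and in $Q$ for the other half. Therefore
\[
\Delta(h)=2\E_\sigma G_\sigma(h)\le2\E_\sigma(U_\sigma+X_\sigma).
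\]
(b) For every $h$, we have $G_\sigma(h)=\sum_k\sigma_k\ell_k(h)+\Delta_P(h)\le U_\sigma+\Delta_P(h)$. The numbers $G_\sigma(h)$ do not depend on the points indexed by $P$, so they are constants under $\E_P$. Using \eqref{eq:hoeffding} in the last step,
\[
\E_P\,e^{\lambda X_\sigma}
=\sup_{h\in\cH}e^{\lambda G_\sigma(h)}\,\E_P\,e^{-\lambda U_\sigma}
=\sup_{h\in\cH}\E_P\,e^{\lambda(G_\sigma(h)-U_\sigma)}
\le\sup_{h\in\cH}\E_P\,e^{\lambda\Delta_P(h)}
\le e^{\lambda^2v_P/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=\E_\sigma\bigl(X_\sigma-\Delta_Q(h_T^*)\bigr)$. We have $\hat\epsilon_\alpha(\hat h_\alpha)\le\hat\epsilon_\alpha(h_T^*)$ and $\Delta(h_T^*)=2\E_\sigma\Delta_Q(h_T^*)$, so part (a) gives
\begin{equation}\label{eq:excess}
\epsilon_\alpha(\hat h_\alpha)-\epsilon_\alpha(h_T^*)\le\Delta(\hat h_\alpha)-\Delta(h_T^*)\le2\cR+2W .
\end{equation}
By Jensen's inequality, part (b), and \eqref{eq:hoeffding} for the fixed hypothesis $h_T^*$, every $\lambda>0$ satisfies
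\[
\E\,e^{\lambda W}
\le\E_\sigma\,\E\Bigl(e^{-\lambda\Delta_Q(h_T^*)}\,\E_P\,e^{\lambda X_\sigma}\Bigr)
\le\E_\sigma\,e^{\lambda^2(v_Q+v_P)/8}=e^{\lambda^2v/8}.
\]
Take $t=\sqrt{v\log(1/\delta)/2}$ and $\lambda=4t/v$. Markov's inequality gives
\[
\mathbb P(W>t)\le e^{-\lambda t+\lambda^2v/8}=e^{-2t^2/v}=\delta .
\]
Finally, $|\epsilon_\alpha(h)-\epsilon_T(h)|\le\sum_i\alpha_id_\cH(\cD_i,\cD_T)$ for all $h\in\cH$, by the triangle inequality. Applying this to $\hat h_\alpha$ and $h_T^*$ in \eqref{eq:excess} proves \eqref{eq:main} on the event $W\le t$.
\end{proof}

\section{Details about Theorem~\ref{thm:main}}

The proof above does not depend on this section.

\subsection{The uniform bound}

Our argument also recovers the two-sided uniform bound that \citet[Proposition 1]{kl19} prove on the way to their theorem. Part (b) and Jensen's inequality give $\E e^{\lambda\E_\sigma X_\sigma}\le e^{\lambda^2v/8}$. By part (a) and Markov's inequality, $\sup_h\Delta(h)\le2\cR+2\sqrt{v\log(2/\delta)/2}$ with probability at least $1-\delta/2$. Replacing each $\ell_k$ by $c_k-\ell_k$ turns $\Delta$ into $-\Delta$ and $U_\sigma$ into $\sum_k\sigma_kc_k+U_{-\sigma}$, which leaves $\cR$ unchanged. Hence, with probability at least $1-\delta$,
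\[
\sup_{h\in\cH}|\epsilon_\alpha(h)-\hat\epsilon_\alpha(h)|\le2\cR+2\sqrt{v\log(2/\delta)/2}.
\]
Their version has $3\sqrt{v\log(4/\delta)/2}$ as its last term.

\subsection{Measurability}\label{app:meas}

It is enough that each loss function and the suprema defining the $\cR_i(\cH)$ be measurable. Then $U_\sigma$ is measurable, and the only other random supremum in the proof is $\sup_hG_\sigma(h)$. For the one value of $\lambda$ that is used, replace it in the definition of $X_\sigma$ by
\[
V_\sigma=\frac{\lambda v_P}{8}-\frac1\lambda\log\E_P\,e^{-\lambda U_\sigma},
\]
which is measurable by Fubini's theorem. Part (b) then holds with equality. The calculation in its proof, carried out for one $h$ at a time, shows that $G_\sigma(h)\le V_\sigma$ for all $h$, so part (a) holds too. Thus \eqref{eq:main} is valid, for every minimizer $\hat h_\alpha$, on a measurable event of probability at least $1-\delta$.

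\subsection{Optimality of the confidence term}\label{app:sharp}

\begin{proposition}
Suppose that Theorem~\ref{thm:main} holds with absolute constants $A\ge0$ in front of the Rademacher term and $B\ge0$ in front of the last term, and with $\log(K/\delta)$ in place of $\log(1/\delta)$ for an absolute constant $K\ge1$. Then $B\ge2$.
\end{proposition}

\begin{proof}
Take one source with $\cD_1=\cD_T$ and $m$ points, labels in $\{-1,+1\}$, the $0/1$-loss, and the class of the two constant classifiers. Then
\[
\cR_1(\cH)=\frac1{2m}\E_\sigma\Bigl|\sum_{j=1}^m\sigma_j\Bigr|\le\frac1{2\sqrt m}.
\]
Fix $s>0$ and, for $m>s^2$, let the labels have mean $s/\sqrt m$. Whenever their sum is negative, the empirical minimizer is the constant $-1$, whose excess risk is $s/\sqrt m$. By the central limit theorem for bounded triangular arrays, the probability of this event tends to $p(s)=\mathbb P(Z<-s)$ as $m\to\infty$, where $Z$ is standard normal. For $\delta=p(s)/2$ and large $m$, the event therefore meets the one on which the assumed bound holds. Multiplying that bound by $\sqrt m$ gives
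\[
s\le\frac A2+B\sqrt{\frac{\log(2K/p(s))}{2}} .
\]
Divide by $s$ and let $s\to\infty$. Since $\log(1/p(s))\sim s^2/2$, we obtain $1\le B/2$.
\end{proof}

\end{document}
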